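\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator*{\avg}{avg}

\begin{document}
\title{\bf Nonlinear post-outcome surrogates change the minimax rate of semi-supervised additive-noise regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Gaussian linear model, unlabeled observations of a post-outcome surrogate reduce the variance of a regression estimator by a bounded factor. We show that a nonlinear surrogate changes the rate. In our model, the outcome noise is independent of the predictors and has a regular, positive, sub-Gaussian density. The surrogate is a monotone Lipschitz function of the outcome plus an error. The predictors may shift this error, and change the variance of a Gaussian component of it, through H\"older functions of any positive order. These direct effects, the link and the noise laws are all unknown. For an $s$-smooth regression function of $q$ variables, with $n$ labeled and $m\ge n$ unlabeled observations, the minimax mean squared error over links bounded away from the affine functions is of order $m^{-2s/(2s+q)}+n^{-1}$. The first term is the rate with every outcome observed. The unlabeled predictors need a density bounded above and below, but the labeled predictors may have any distribution, even a point mass. For an affine link, with direct effects no smoother than the regression function, the risk is at least of order $n^{-2s/(2s+q)}$ for every $m$.
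\end{abstract}

\section{Introduction}

Health records, registries and annotation projects often supply an outcome $Y$ for few subjects and cheaper related measurements, called surrogates, for many. \citet{chen} recently classified surrogates according to whether they are generated before or after $Y$, and asked how this temporal role affects the value of unlabeled data. They solved the problem in the Gaussian linear model. For the coefficients of the outcome equation, unlabeled pre-outcome surrogates alone give no gain. Post-outcome surrogates multiply the asymptotic variance by $1-\kappa\tau$, where $\kappa<1$ is a partial coefficient of determination and $\tau$ is the unlabeled fraction. The number of labels therefore still sets the rate. They left nonparametric models and biased labeling open.

Behind both problems lies a basic question. Can an unlabeled record take the place of a label when the covariates act directly on the surrogate in an unknown way? Three lines of work bear on it.

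\emph{Surrogates under an exclusion restriction.} If the surrogate is independent of the covariates given $Y$, its association with the covariates is evidence about $Y$ \citep{gronsbell,hong}. Work on nonclassical error in the outcome uses related restrictions \citep{breunig}. The model of \citet{chen} has no such restriction. With a linear link, a change in the regression function can then be canceled by a change in the direct effect.

\emph{Surrogates as predictive features.} One can estimate the regression of $Y$ on covariates and surrogates from the labels and then impute the missing outcomes \citep{xia}. \citet{su} give minimax rates for this problem up to logarithms. The rate improves when the imputation function is sufficiently smoother than the target, and its labeled-sample term remains nonparametric. \citet{huang} obtain label savings for policy learning in a class where the rate for the treatment effect function does not improve. Methods for biased labeling assume a positive, possibly decaying, labeling probability \citep{zhang,testa}.

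\emph{Nonlinearity and orthogonal moments.} \citet{scholkopf} and \citet{kugelgen} argue that unlabeled effects of $Y$ can help where unlabeled causes cannot. Nonlinearity is also known to restore identification in additive-noise and errors-in-variables models \citep{hoyer,schennach}. Identification does not settle rates, however. For example, a rough mean function slows the estimation of a variance function \citep{wang}. Moments that are insensitive to nuisance errors to high order were developed by \citet{waterman}, \citet{mackey} and \citet{bonhomme}. Closest to our technique is \citet{jin}, who estimate a scalar coefficient in a fully observed partially linear model with non-Gaussian treatment noise. We borrow two of their ideas. A suitable moment responds to a location error only at order $r$, and an independent pilot error perturbs the $r$th cumulant only at order $r$.

We answer the question in an additive-noise model with an unknown monotone Lipschitz link, stated in Section~\ref{sec:model}. If the link is affine, no amount of unlabeled data improves on the supervised rate. For every other link, the fully labeled rate is attainable up to an additive term $1/n$, and this term cannot be removed. The rate is the same however small the H\"older exponent of the direct effects is. It is also the same for every distribution of the labeled predictors, so no overlap condition is needed. Further lower bounds show that the gain can vanish if the direct effects have no smoothness at all, or if the predictors may change the whole law of the surrogate error.

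\section{Semi-supervised nonparametric regression with pre- and post-outcome surrogates}\label{sec:model}

Let $X\in\mathbb R^p$ be the covariates and $S_1\in\mathbb R^{d_1}$ the pre-outcome surrogates. We call $W=(X,S_1)$ the predictors and put $q=p+d_1$. Let $S\in\mathbb R$ be a post-outcome surrogate. If several are available, our upper bounds need only one. We consider the model
\begin{equation}\label{eq:model}
Y=f(W)+\varepsilon,\qquad S=h(Y)+g(W)+v(W)^{1/2}Z+\eta,
\end{equation}
where $W,\varepsilon,Z,\eta$ are independent and $Z\sim\mathcal N(0,1)$. The function $h$ is the link, and $g$ and $v$ are the direct effects of $W$ on the mean and variance of $S$. The functions $f,g,v,h$ and the laws of $\varepsilon$ and $\eta$ are unknown. Linear $f,g,h$, constant $v$ and Gaussian errors give the last two equations of the model of \citet{chen}.

We observe $n$ independent copies of $(W,Y,S)$ with $W\sim Q$ and, independently, $m$ copies of $(W,S)$ with $W\sim P$. Both samples follow \eqref{eq:model} with the same functions and noise laws. Labeling completely at random corresponds to $Q=P$. There are two targets.

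(a) The function $f$ describes how the outcome is generated and contains the direct effect of $X$ on $Y$. It is our main target.

(b) The function $\theta(x)=E_P\{f(W)\mid X=x\}$ predicts $Y$ from the covariates alone. It equals $f$ when $d_1=0$.

Fix $L\ge4$ and $0<\alpha\le s$. Let $\cC^s(L)$ be the set of functions on $[0,1]^q$ with $s$-H\"older norm at most $L$. This norm includes the supremum norms of the derivatives of order less than $s$.

\begin{assumption}[Link and noise]\label{a1}
The link $h$ is monotone and $L$-Lipschitz with $h(0)=0$. Also $|f|\le L$, $|g|\le L$, $0\le v\le L$ and $E|\eta|\le L$. The outcome noise has $E\varepsilon=0$, $E\exp(\varepsilon^2/L)\le L$, and a positive, twice continuously differentiable density $\pi$ with
\[
|\pi'(z)|\le L(1+|z|)\pi(z),\qquad |\pi''(z)|\le L(1+z^2)\pi(z).
\]
\end{assumption}

\begin{assumption}[Smoothness and design]\label{a2}
The predictors take values in $[0,1]^q$, $P$ has a density with values in $[1/L,L]$, $f\in\cC^s(L)$, and $g,v\in\cC^\alpha(L)$.
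\end{assumption}

Every centered finite Gaussian mixture is an admissible $\pi$ for large $L$. The law $Q$ is any distribution on the cube. We measure the nonlinearity of the link by
\[
\nu(h)=\min_{b_0,b_1\in\mathbb R}\big[E\{h(Z)-b_0-b_1Z\}^2\big]^{1/2},
\]
which vanishes only for affine $h$. It is positive for a saturating response such as $\tanh$, and it exceeds $0.3$ for the detection limit $h(y)=\max(y,0)$. For $0<\nu_0\le1/4$, let $\mathcal M(\nu_0)$ be the set of all functions and noise laws that satisfy Assumptions~\ref{a1} and~\ref{a2} and $\nu(h)\ge\nu_0$.

We use the following notation. The imaginary unit is $\ii$. We write $QF=\int F\,dQ$ and $\|F\|_Q^2=Q|F|^2$, and likewise for $P$. An average over an empty set is zero. Put $u_0=1/(12L^2)$, and let $H$ be the complex $L^2$ space of the uniform distribution on $[0,u_0]$. For an integer $r$ specified below, define the $r$th difference
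\[
(\nabla F)(u)=\sum_{l=0}^r(-1)^{r-l}\binom rl F(lu/r),\qquad 0\le u\le u_0 .
\]
It annihilates polynomials of degree less than $r$.

\section{Surrogate-Assisted Self-Training Algorithm}\label{sec:alg}

The algorithm improves a crude initial estimate. Let $0<a\le1/4$, $\zeta=n^{-a}$ and $r=\lceil1/a\rceil$. We call a pilot $(\tilde f,\tilde g,\tilde v)$ \emph{accurate} if, for some constants $g_0\in[-L,L]$ and $v_0\in[0,L]$, the three functions
\[
f-\tilde f,\qquad \Delta_1=g-g_0-\tilde g,\qquad \Delta_2=v-v_0-\tilde v
\]
are bounded by $\zeta$ in absolute value. The exponent $a$ may be arbitrarily small. Lemma~\ref{lem:pilot} constructs such a pilot. It starts in the small cube that holds the most labels and uses unlabeled data to move from each cube to its neighbors.

For an observation $(W,S)$, define
\[
U(u)=\exp\big[\ii u\{S-\tilde g(W)\}+u^2\tilde v(W)/2\big].
\]
Then $E\{U(u)\mid W=w,Y=y\}=J_w(u)\mu(y,u)$, where
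\[
J_w(u)=e^{\ii u\Delta_1(w)-u^2\Delta_2(w)/2},\qquad
\mu(y,u)=e^{\ii u\{h(y)+g_0\}-u^2v_0/2}\,Ee^{\ii u\eta}.
\]
We usually suppress the argument $u$. Define
\begin{gather*}
\phi_t=E\mu(t+\varepsilon),\qquad \chi=\int J_w\,Q(dw),\qquad \Phi_t=\chi\phi_t,\\
\psi_t=\partial_t\phi_t/\phi_t,\qquad D_t=\nabla\psi_t .
\end{gather*}
The functions $\psi_t$ and $D_t$ do not involve $g_0$, $v_0$ or the law of $\eta$.

The pilot errors enter only through $J_w$ and $\chi$. These vary slowly in $u$, so $\nabla$ nearly removes them. If $t$ is the current estimate of $f(w)$, this gives
\[
E\{\nabla(U/\Phi_t)\mid W=w\}\approx\{f(w)-t\}D_t .
\]
For an affine link, $\psi_t$ is linear in $u$, so $\nabla$ removes the signal as well. Lemma~\ref{lem:nondeg} shows that this happens for no other monotone link: $\|D_t\|_H\ge\iota$ for a constant $\iota=\iota(L,\nu_0,r)>0$. We can thus solve for $f(w)-t$ and turn each unlabeled record into a pseudo-label. The labels serve to estimate $\Phi_t$, which is indexed by a scalar whatever the dimension of $W$. For this we use augmented inverse weighting \citep{robins} with estimated weights \citep{hirano}.

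\begin{algo}\label{alg}
Surrogate-assisted self-training.

\smallskip
\textit{Input:} Labeled and unlabeled samples, an independent pilot, and a regression method $\cA$.

Put $f^{(0)}=\tilde f$, $\omega=(n\zeta)^{-1/2}$ and $T=(\log n)^{2/3}$. Cut $\mathbb R$ into intervals of length $\omega$, called cells, and let $\cK$ be the set of cells that meet $[-T,T]$. Split the labeled sample into $4r$ batches of equal size $n_0$ and the unlabeled sample into $r$ batches of equal size $m_0$. For $k=1,\dots,r$, perform the following steps with fresh labeled batches $\cI_1,\dots,\cI_4$ and a fresh unlabeled batch.

\smallskip
\textit{Step} 1. Average $Y_j-f^{(k-1)}(W_j)$ over $\cI_1$, clip the result to $[-2\zeta,2\zeta]$, and add it to $f^{(k-1)}$. Call the sum $\bar f$ and put $\hat\varepsilon_j=Y_j-\bar f(W_j)$.

\smallskip
\textit{Step} 2. Let $\hat\mu(y)$ be the average of $U_j$ over those $j\in\cI_2$ for which $Y_j$ lies in the cell of $y$. Let $\hat\pi(z)=(2n_0\omega)^{-1}\#\{j\in\cI_3:|\hat\varepsilon_j-z|\le\omega\}$. For each $t$ and $u$, let $\hat\Phi_t(u)$ be the projection of
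\begin{equation}\label{eq:cal}
\check\Phi_t=\int\hat\mu(y)\hat\pi(y-t)\,dy+\omega\sum_{I\in\cK}\ \avg_{j\in\cI_4:\,\hat\varepsilon_j\in I}\{U_j-\hat\mu(Y_j)\}\hat\pi(Y_j-t)
\end{equation}
onto the disc $\{z\in\mathbb C:|z-1|\le1/2\}$.

\smallskip
\textit{Step} 3. Put $\hat D_t=\zeta^{-1/2}\nabla(\hat\Phi_{t+\sqrt\zeta}/\hat\Phi_t)$ and $\hat\Lambda_t=\hat D_t/\max(\|\hat D_t\|_H^2,\iota^2)$. Give each unlabeled observation the pseudo-label
\begin{equation}\label{eq:pseudo}
\widetilde Y=t+\operatorname{Re}\big\langle\nabla(U/\hat\Phi_t),\hat\Lambda_t\big\rangle_H,\qquad t=\bar f(W).
\end{equation}

\smallskip
\textit{Step} 4. Regress $\widetilde Y$ on $W$ with $\cA$. Clip the fit at each $w$ to $[\tilde f(w)-\zeta,\tilde f(w)+\zeta]$ to obtain $f^{(k)}$.

\smallskip
\textit{Output:} $\hat f$, the function $f^{(r)}$ clipped to $[-L,L]$. If the batches are empty, output zero.
\end{algo}

\section{Theory}

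\subsection{Upper and lower bounds}

In this subsection, half of each sample is used for the pilot of Lemma~\ref{lem:pilot} and the other half for Algorithm~\ref{alg}. The method $\cA$ fits a polynomial of degree less than $s$ by least squares on each cube of a grid of side $1/\lceil m^{1/(2s+q)}\rceil$. The tuning depends on $(q,s,\alpha,L,\nu_0)$ and the sample sizes only.

\begin{theorem}\label{thm:main}
There are constants $c,C>0$, depending only on $(q,s,\alpha,L,\nu_0)$, such that the following hold for all $m\ge n\ge1$, every $P$ satisfying Assumption~\ref{a2}, and every distribution $Q$ on $[0,1]^q$.

\noindent{\rm(i)} The estimator $\hat f$ satisfies
\[
\sup_{\mathcal M(\nu_0)}\ \sup_{w\in[0,1]^q}E\{\hat f(w)-f(w)\}^2\le C\big\{m^{-2s/(2s+q)}+n^{-1}\big\}.
\]
{\rm(ii)} Every estimator $\check f$ satisfies
\[
\sup_{\mathcal M(\nu_0)}E\|\check f-f\|_P^2\ge c\big\{m^{-2s/(2s+q)}+n^{-1}\big\}.
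\]
\end{theorem}

\begin{remark}[Comparison with supervised and imputation estimators]
The first term is the minimax rate when all $n+m$ outcomes are observed \citep{stone}. It dominates once $n\ge m^{2s/(2s+q)}$. With enough unlabeled data, mean squared error $\epsilon^2$ requires order $\epsilon^{-2}$ labels, compared with $\epsilon^{-2-q/s}$ for supervised estimation. The imputation bound of \citet{su} has the labeled-sample term $n^{-2s'/(2s'+q+1)}$, where $s'$ is the smoothness of $E(Y\mid W,S)$. In \eqref{eq:model} this regression depends on $S-g(W)$ and is in general no smoother than $g$. A bound of that form gives no improvement here.
\end{remark}

\begin{remark}[Direct effects and biased labeling]
Small changes in $f$ can be hidden from the conditional mean and variance of $S$ by changes in $g$ and $v$. The information that we use lies in the remaining shape of the conditional law. The exponent $\alpha$ affects the constants and the number of rounds but not the rate. The law $Q$ affects none of these. All labels may come from one subpopulation, or from a single value of $W$.
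\end{remark}

\subsection{The impact of linearity and of unrestricted direct effects}

We next give three settings in which unlabeled data cannot improve on the supervised rate.

\begin{theorem}\label{thm:nogain}
Let the link and the noise laws be known, and let Assumptions~\ref{a1} and~\ref{a2} hold except as stated. In each of the following cases, the minimax value of $E\|\check f-f\|_P^2$ is at least $c\,n^{-2s/(2s+q)}$ for every $m$, where $c>0$ depends only on $(q,s,\alpha,L)$.

\noindent{\rm(i)} The link is $h(y)=\gamma y$, $v\equiv1$, and $f$ and $g$ are unknown. If in addition $Q$ gives no mass to some open ball in the cube, the minimax risk is bounded below by a positive constant that does not depend on $n$ or $m$.

\noindent{\rm(ii)} The link is arbitrary, $g=v=0$, and $\eta$ is replaced by $\eta+h\{f^\dagger(W)+\varepsilon^\dagger\}$. Here $f,f^\dagger\in\cC^s(L)$ are unknown and $\varepsilon^\dagger$ is an independent copy of $\varepsilon$.

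\noindent{\rm(iii)} The link satisfies $|h|\le L$, $v=0$, $P=Q$ is uniform, and $g$ ranges over all measurable functions bounded by $L$.
\end{theorem}

Theorem~\ref{thm:main}(i) applies to each fixed nonaffine link, with $\nu_0=\min\{\nu(h),1/4\}$. Together with Theorem~\ref{thm:nogain}(i), it shows that under Assumptions~\ref{a1} and~\ref{a2}, \emph{unlabeled data can improve on the rate $n^{-2s/(2s+q)}$ if and only if the link is not affine}. Part (ii) shows that some restriction on how $W$ changes the error law is necessary, even when the change is smooth. Part (iii) shows that $\alpha>0$ cannot be replaced by boundedness in Theorem~\ref{thm:main}.

\begin{remark}[Temporal roles and prediction]
Suppose that $\theta$ has smoothness $s'$. Regress $\hat f(W)$ on $X$ in a further unlabeled batch of size of order $m$. By Lemma~\ref{lem:poly}, the clipped fit estimates $\theta$ with the risk of Theorem~\ref{thm:main}(i) plus $O\{m^{-2s'/(2s'+p)}\}$. Now place the nonlinear surrogate before the outcome, so that $Y=b(X)+h(S_1)+\varepsilon$ and there is no post-outcome surrogate. Even if $h$ and the law of $(X,S_1)$ are known, the unlabeled sample is ancillary and $\theta-b$ is a known function. For $s$-smooth $b$, the risk for $\theta$ is then at least of order $n^{-2s/(2s+p)}$. Thus the temporal role of a surrogate can decide the rate of prediction.
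\end{remark}

\subsection{Extension to general regression methods}

H\"older smoothness is used only for the pilot and for Step 4. The next result allows any predictor space and any function class for which these two ingredients are available. Put $C_0=L+1+2^{r+2}/\iota$.

\begin{theorem}\label{thm:general}
Let $W$ take values in any measurable space. Suppose that Assumption~\ref{a1} holds, $\nu(h)\ge\nu_0$, $Q\le LP$, and the pilot is accurate with probability at least $1-L/n$. Suppose also that, given $m_0$ independent copies of any pair $(W,\widetilde Y)$ with $W\sim P$ and $|\widetilde Y|\le C_0$, the fit $\hat f_{\cA}$ of the method $\cA$ satisfies
\[
E\|\hat f_{\cA}-f\|_P^2\le\epsilon_m^2+L\,\|E(\widetilde Y\mid W=\cdot)-f\|_P^2 .
\]
Then $E\|\hat f-f\|_P^2\le C(\epsilon_m^2+n^{-1})$, where $C$ depends only on $(L,\nu_0,a)$.
\end{theorem}

Here $\epsilon_m^2$ is the guarantee of $\cA$ for $m_0$ bounded, unbiased labels. A pilot with any polynomial rate in supremum norm is therefore upgraded to that guarantee plus $1/n$, with a constant that depends on the dimension only through $a$.

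\section{Discussion}

In model \eqref{eq:model}, the value of a post-outcome surrogate depends on the shape of its response to the outcome. A linear response cannot be distinguished from a direct effect of the predictors. A nonlinear monotone response can, and the labels are then needed only to calibrate it.

Several questions remain. First, our results concern rates. The constant $\iota$ comes from a compactness argument, the number of rounds grows with $q/\alpha$, and we have not studied the algorithm numerically. The sharp dependence on $\nu_0$ for nearly linear links is open, as is adaptation to the tuning parameters. Second, we rely on outcome noise whose law does not depend on $W$. Heteroscedastic outcomes would require a different nondegeneracy argument. Third, labeling may depend arbitrarily on $W$ in our analysis, but not on $Y$ or $S$ given $W$.

\section*{Supplementary material}

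Section~\ref{sec:lemmas} contains the auxiliary lemmas, and Section~\ref{sec:proofs} contains the proofs of the theorems.

\begin{thebibliography}{99}\small
\bibitem[Bonhomme et al.(2024)]{bonhomme} Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem. arXiv:2412.10304.
\bibitem[Breunig and Martin(2020)]{breunig} Breunig, C. and Martin, S. (2020). Nonclassical measurement error in the outcome variable. arXiv:2009.12665.
\bibitem[Chen et al.(2026)]{chen} Chen, K., Yan, Z. and Zhang, Y. (2026). The roles of pre- and post-outcome surrogates in semi-supervised linear regression. arXiv:2611.36317.
\bibitem[Gronsbell et al.(2019)]{gronsbell} Gronsbell, J., Minnier, J., Yu, S., Liao, K. and Cai, T. (2019). Automated feature selection of predictors in electronic medical records data. \emph{Biometrics} 75.
\bibitem[Hirano et al.(2003)]{hirano} Hirano, K., Imbens, G. W. and Ridder, G. (2003). Efficient estimation of average treatment effects using the estimated propensity score. \emph{Econometrica} 71.
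\bibitem[Hong et al.(2019)]{hong} Hong, C., Liao, K. P. and Cai, T. (2019). Semi-supervised validation of multiple surrogate outcomes with application to electronic medical records phenotyping. \emph{Biometrics} 75.
\bibitem[Hoyer et al.(2009)]{hoyer} Hoyer, P., Janzing, D., Mooij, J., Peters, J. and Sch\"olkopf, B. (2009). Nonlinear causal discovery with additive noise models. \emph{NIPS} 21.
\bibitem[Huang et al.(2027)]{huang} Huang, Y., Jiang, Y. and Yan, X. (2027). Semi-supervised policy learning with surrogate outcomes. arXiv:2612.49978.
\bibitem[Jin et al.(2025)]{jin} Jin, J., Mackey, L. and Syrgkanis, V. (2025). It's hard to be normal: the impact of noise on structure-agnostic estimation. arXiv:2507.02275.
\bibitem[Mackey et al.(2018)]{mackey} Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: power and limitations. \emph{ICML}.
\bibitem[Robins et al.(1994)]{robins} Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{J. Amer. Statist. Assoc.} 89.
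\bibitem[Schennach and Hu(2013)]{schennach} Schennach, S. M. and Hu, Y. (2013). Nonparametric identification and semiparametric estimation of classical measurement error models without side information. \emph{J. Amer. Statist. Assoc.} 108.
\bibitem[Sch\"olkopf et al.(2012)]{scholkopf} Sch\"olkopf, B., Janzing, D., Peters, J., Sgouritsa, E., Zhang, K. and Mooij, J. (2012). On causal and anticausal learning. \emph{ICML}.
\bibitem[Stone(1982)]{stone} Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10.
\bibitem[Su et al.(2026)]{su} Su, J., Zhou, Y. and Huang, J. (2026). Prediction-powered regression via calibration: beyond the supervised minimax benchmark. arXiv:2611.30976.
\bibitem[Testa et al.(2025)]{testa} Testa, L., Xu, Q., Lei, J. and Roeder, K. (2025). Semiparametric semi-supervised learning for general targets under distribution shift and decaying overlap. arXiv:2505.06452.
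\bibitem[Tsybakov(2009)]{tsybakov} Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\bibitem[von K\"ugelgen et al.(2020)]{kugelgen} von K\"ugelgen, J., Mey, A., Loog, M. and Sch\"olkopf, B. (2020). Semi-supervised learning, causality and the conditional cluster assumption. \emph{UAI}.
\bibitem[Wang et al.(2008)]{wang} Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. \emph{Ann. Statist.} 36.
\bibitem[Waterman and Lindsay(1996)]{waterman} Waterman, R. P. and Lindsay, B. G. (1996). Projected score methods for approximating conditional scores. \emph{Biometrika} 83.
\bibitem[Xia and Wainwright(2024)]{xia} Xia, E. and Wainwright, M. J. (2024). Prediction aided by surrogate training. arXiv:2412.09364.
\bibitem[Zhang et al.(2023)]{zhang} Zhang, Y., Chakrabortty, A. and Bradic, J. (2023). Double robust semi-supervised inference for the mean: selection bias under MAR labeling with decaying overlap. \emph{Information and Inference} 12.
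\end{thebibliography}

\appendix
\renewcommand{\thesection}{S\arabic{section}}

\section{Auxiliary lemmas}\label{sec:lemmas}

Throughout this section, Assumption~\ref{a1} holds and $\nu(h)\ge\nu_0$. In Lemmas~\ref{lem:nondeg}--\ref{lem:bias}, constants depend only on $(L,\nu_0,a)$. Elsewhere they may also depend on $(q,s,\alpha)$. We take $n$ larger than such a constant. For smaller $n$ the upper bounds of the theorems are trivial, because $|\hat f-f|\le2L$.

The bound on $\pi'$ gives
\begin{equation}\label{eq:ratio}
|\log\pi(z+x)-\log\pi(z)|\le L|x|(1+|z|+|x|).
\end{equation}
A fixed bounded interval carries at least half of the mass of $\pi$, so \eqref{eq:ratio} implies $c\le\pi(0)\le C$ and $\pi(z)\ge e^{-C(1+z^2)}$. Also $\int(|\pi'|+|\pi''|)\le C$. Hence $\phi_t=\int\mu(y)\pi(y-t)\,dy$ has two bounded derivatives in $t$. For $|t|\le L+1$, $\phi_t$ is the characteristic function of a variable with first absolute moment at most $L(2L+1)+3L\le3L^2$. For such $t$ and $0\le u\le u_0$, it follows that
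\begin{equation}\label{eq:phi}
|\phi_t-1|\le1/4,\qquad|\psi_t|\le C,\qquad|\phi_{t+x}/\phi_t-1-x\psi_t|\le Cx^2 .
\end{equation}
For an accurate pilot we also have $|U|\le2$, $|J_w-1|+|\chi-1|\le C\zeta$ and $|\Phi_t-1|\le1/2$.

\begin{lemma}[Nondegeneracy]\label{lem:nondeg}
There is $\iota=\iota(L,\nu_0,r)>0$ such that $\|D_t\|_H\ge\iota$ for all $|t|\le L+1$.
\end{lemma}

\begin{proof}
\textbf{Step 1. If $D_t=0$ for one $t$, then $h$ is affine.} In this step we use only that $\pi$ is a positive density with sub-Gaussian tails. Put $\xi=t+\varepsilon$. Since $h$ is Lipschitz, the functions
\[
M(\lambda)=Ee^{\lambda h(\xi)},\qquad \dot M(\lambda)=\partial_tM(\lambda)=\lambda E\{h'(\xi)e^{\lambda h(\xi)}\}
\]
are entire, and $\psi_t(u)=\dot M(\ii u)/M(\ii u)$. Write $\psi_t(u)=\sum_kc_ku^k$ near zero. The operator $\nabla$ multiplies $u^k$ by $r!\,r^{-k}$ times the number of partitions of $k$ objects into $r$ nonempty sets. This factor is positive for $k\ge r$. Thus $D_t=0$ forces $c_k=0$ for all $k\ge r$, and by analytic continuation $\dot M/M$ is a polynomial.

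For real $\lambda$ we have $|\dot M(\lambda)|\le L|\lambda|M(\lambda)$. The polynomial is therefore $\gamma\lambda$ for some real $\gamma$. The finite signed measure
\[
B\mapsto E\big[\{h'(\xi)-\gamma\}1\{h(\xi)\in B\}\big]
\]
then has zero Fourier transform, so it vanishes. If $\gamma=0$, then $Eh'(\xi)=0$, and monotonicity makes $h$ constant. If $\gamma\ne0$, then $h$ is constant on no interval, as we see by taking $B$ to be the value of $h$ on such an interval. Hence $h$ is injective. Taking $B=h(I)$ gives $\int_I\{h'(y)-\gamma\}\pi(y-t)\,dy=0$ for every interval $I$. So $h'=\gamma$ almost everywhere.

\textbf{Step 2. Uniformity.} Suppose that $\|D_t\|_H\to0$ along an admissible sequence $(t_k,h_k,\pi_k)$. The functions $\pi_k,\pi_k',\pi_k''$ are locally uniformly bounded. By the Arzel\`a--Ascoli theorem, along a subsequence, $t_k\to t$ and $(h_k,\pi_k,\pi_k')\to(h,\pi,\pi')$ locally uniformly. The limit $h$ is monotone and $L$-Lipschitz, and $\nu(h)\ge\nu_0$ by dominated convergence. The tail bounds give $\pi_k\to\pi$ and $\pi_k'\to\pi'$ in $L^1$. The limit satisfies $\pi(z)\ge e^{-C(1+z^2)}$ and, by Fatou's lemma, $\int e^{z^2/L}\pi(z)\,dz\le L$. Now
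\[
M(\ii u)=\int e^{\ii uh(t+z)}\pi(z)\,dz,\qquad \dot M(\ii u)=-\int e^{\ii uh(t+z)}\pi'(z)\,dz .
\]
Both converge boundedly along the subsequence, and $|M(\ii u)|\ge3/4$ on $[0,u_0]$. The limit therefore has $D_t=0$, which contradicts Step 1.
\end{proof}

\begin{lemma}[Calibration]\label{lem:cal}
Condition on an accurate pilot and on $\bar f$. Put $\delta=f-\bar f$ and suppose that $|\delta|\le4\zeta$. For $|t|\le L+1$ and $0\le u\le u_0$,
\[
E|\hat\Phi_t(u)-\Phi_t(u)|^2\le C\varrho^2,\qquad\text{where}\quad\varrho^2=n^{-1}+(Q\delta)^2+\zeta\|\delta\|_Q^2 .
\]
\end{lemma}

\begin{proof}
Projection onto the disc does not increase the error, so we bound $\check\Phi_t-\Phi_t$. The tuning parameters satisfy
\[
\omega\le\zeta,\quad \omega^2\le n^{-1/2}\le\zeta^2,\quad \zeta\omega^2=n^{-1},\quad(n\omega)^{-1}=(\zeta/n)^{1/2},\quad|\cK|\le3T/\omega .
\]
Moreover $Te^{CT}=n^{o(1)}$, so any positive power of $\zeta$ absorbs this factor.

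\textbf{Step 1. Control $\hat\pi$ and $\hat\mu$.} Put $\Pi(y)=Ce^{C|y|}\pi(y)$. By \eqref{eq:ratio}, the binomial variance formula and the tail bound on $\varepsilon$,
\begin{equation}\label{eq:pihat}
E\hat\pi(y-t)\le\Pi(y),\qquad E\hat\pi(y-t)^2\le\Pi(y)^2+\frac{C\,\Pi(y)}{n\omega},\qquad\int_{|y|>T/2}\Pi\le\frac Cn .
\end{equation}
A binomial variable $N$ with parameters $n_0$ and $\mathsf p$ satisfies
\begin{equation}\label{eq:binom}
\Pr(N=0)\le e^{-n_0\mathsf p}\le\frac1{n_0\mathsf p},\qquad E\frac{1\{N>0\}}{N}\le\frac2{n_0\mathsf p}.
\end{equation}
Put $d(y)=\zeta+|\hat\mu(y)-\mu(y)|$, which is at most $4$. The probability that $Y$ falls in the cell of $y$ is at least $c\,\omega e^{-C|y|}\pi(y)$. The mean of $U$ on that event is within $C(\zeta+\omega)$ of $\mu(y)$. By \eqref{eq:binom},
\[
Ed(y)^2\le C\zeta^2+\frac{Ce^{C|y|}}{n\omega\,\pi(y)} .
\]
Let $A=\int d(y)\hat\pi(y-t)\,dy$. The function $\hat\pi$ is a probability density and is independent of $d$. Jensen's inequality and a split of the integral at $|y|=T$ give
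\begin{equation}\label{eq:A}
EA^2\le\int Ed(y)^2\,\Pi(y)\,dy\le C\zeta^2+\frac{CTe^{CT}}{n\omega}+\frac Cn\le C\zeta^2 .
\end{equation}

\textbf{Step 2. Control the cell averages.} For a fresh labeled observation, let $G=\{U-\hat\mu(Y)\}\hat\pi(Y-t)$. For $I\in\cK$, let $z_I$ be its midpoint, $p_I=\Pr(\hat\varepsilon\in I)$, and $G_I=E(G\mid\hat\varepsilon\in I,\hat\mu,\hat\pi)$. Let $\bar G_I$ be the average over $I$ in \eqref{eq:cal} and $N_I$ its number of terms. The counts $N_I$ are independent of $(\hat\mu,\hat\pi)$.

On $\{\hat\varepsilon\in I\}$ we have $|Y-z_I|\le C$, so \eqref{eq:ratio} gives $\Pi(Y)\le Ce^{C|z_I|}p_I/\omega$. By \eqref{eq:pihat},
\[
\omega^2E(|G|^2\mid\hat\varepsilon\in I)\le Ce^{C|z_I|}(p_I^2+p_I/n).
\]
Given $\hat\mu$, $\hat\pi$ and the cell memberships, the nonempty averages $\bar G_I$ are independent with means $G_I$. Since $\sum_Ie^{C|z_I|}p_I\le C$, \eqref{eq:binom} yields
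\[
E\Big|\omega\sum_{I\in\cK}1\{N_I>0\}(\bar G_I-G_I)\Big|^2\le\frac Cn\sum_{I\in\cK}e^{C|z_I|}\Big(p_I+\frac1n\Big)\le\frac Cn\Big(1+\frac{Te^{CT}}{n\omega}\Big)\le\frac Cn .
\]
For the empty cells, we use Minkowski's inequality and the boundedness of $(x+\sqrt x)e^{-cx}$ on $[0,\infty)$:
\begin{align*}
\Big(E\Big|\omega\sum_{I\in\cK}1\{N_I=0\}G_I\Big|^2\Big)^{1/2}
&\le Ce^{CT}\sum_{I\in\cK}\big(p_I+\sqrt{p_I/n}\big)e^{-n_0p_I/2}\\
&\le\frac{CTe^{CT}}{n\omega}\le\frac C{\sqrt n}.
\end{align*}
We may thus replace every $\bar G_I$ by $G_I$ at a cost of $C/n$ in mean square.

\textbf{Step 3. Control the weighting bias.} Define $\rho(w,y)=\omega\,\pi\{y-f(w)\}/p_I$ if $y-\bar f(w)\in I$ for some $I\in\cK$, and $\rho(w,y)=0$ otherwise. Then
\[
\omega\sum_{I\in\cK}G_I=\iint\{J_w\mu(y)-\hat\mu(y)\}\hat\pi(y-t)\rho(w,y)\,dy\,Q(dw).
\]
Let $R$ be the same integral with $\rho-1$ in place of $\rho$. It follows that
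\[
\int\hat\mu(y)\hat\pi(y-t)\,dy+\omega\sum_{I\in\cK}G_I=\chi\int\mu(y)\hat\pi(y-t)\,dy+R .
\]
We have $p_I=\int_I\int\pi\{z-\delta(w')\}Q(dw')\,dz$ and $y-f(w)=y-\bar f(w)-\delta(w)$. Since $T\zeta\to0$, \eqref{eq:ratio} shows that $\rho\le C$ everywhere and that
\[
|\rho(w,y)-1|\le CT\{\omega+|\delta(w)|+\|\delta\|_Q\}\qquad\text{for }|y|\le T/2 .
\]
Also $|J_w\mu(y)-\hat\mu(y)|\le Cd(y)$. Therefore
\[
|R|\le CT(\omega+\|\delta\|_Q)A+C\int_{|y|>T/2}\hat\pi(y-t)\,dy .
\]
The last integral lies in $[0,1]$ and has mean at most $C/n$. By \eqref{eq:A} and $T^2\zeta\le C$,
\[
E|R|^2\le C\zeta(\omega^2+\|\delta\|_Q^2)+C/n\le C\varrho^2 .
\]

\textbf{Step 4. Control the leading term.} The integral $\int\mu(y)\hat\pi(y-t)\,dy$ is an average of $n_0$ independent variables bounded by one. Its mean is $E\phi_{t+\delta(W)+\omega V}$, where $W\sim Q$ and $V$ is independent and uniform on $[-1,1]$. By Taylor's formula, this mean differs from $\phi_t$ by at most $C(|Q\delta|+\|\delta\|_Q^2+\omega^2)\le C\varrho$. Since $\Phi_t=\chi\phi_t$, Steps 2--4 prove the lemma.
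\end{proof}

\begin{lemma}[Bias of the pseudo-labels]\label{lem:bias}
Condition on an accurate pilot and on the first $k-1$ rounds, and put $e=f-f^{(k-1)}$. In round $k$, let $\beta(w)=E(\widetilde Y\mid W=w,\cI_1,\dots,\cI_4)-f(w)$. Then $|\widetilde Y|\le C_0$, and for every $w$,
\[
E\beta(w)^2\le C\big\{n^{-1}+\zeta e(w)^2+\zeta\|e\|_Q^2\big\}.
\]
\end{lemma}

\begin{proof}
Clipping ensures that $|e|\le2\zeta$, so $\delta=f-\bar f$ satisfies $|\delta|\le4\zeta$. Step 1 of the algorithm estimates $Qe\in[-2\zeta,2\zeta]$ by a clipped sample mean. Hence
\begin{equation}\label{eq:center}
\delta=e-Qe+Q\delta,\qquad E(Q\delta)^2\le C/n .
\end{equation}
The bound on $\widetilde Y$ follows from $|\bar f|\le L+1$, $|U/\hat\Phi_t|\le4$ and $\|\hat\Lambda_t\|_H\le1/\iota$.

Condition on $\bar f$ and put $t=\bar f(w)$, so that $f(w)=t+\delta(w)$. Both $t$ and $t+\sqrt\zeta$ lie in $[-L-1,L+1]$, and $\varrho\le C\zeta$.

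\textbf{Step 1. Remove the direct effects.} For complex $u$ with $|u|\le\zeta^{-1/2}/4$, the exponent in $J_w(u)$ has modulus at most $9/32$. So $|J_w-1|\le1/3$ and $|\chi-1|\le1/3$ on this disc, and $J=J_w/\chi$ is holomorphic and bounded by $2$ there. Cauchy's estimate gives, on $[0,u_0]$,
\[
|\nabla J|\le\sup_{[0,u_0]}|J^{(r)}|\le C\zeta^{r/2}\le Cn^{-1/2}.
\]
On $[0,u_0]$ we also have $|J-1|\le C\zeta$. Since $E(U\mid W=w)=J_w\phi_{t+\delta(w)}$, \eqref{eq:phi} gives
\[
E(U\mid W=w)/\Phi_t=J+\delta(w)\psi_t+O\{\zeta|\delta(w)|\}
\]
uniformly in $u$. Replacing $\Phi_t$ by $\hat\Phi_t$ costs $C\varrho^2$ in mean square at each $u$, by Lemma~\ref{lem:cal}. Applying $\nabla$, we obtain
\begin{equation}\label{eq:mean}
\nabla\{E(U\mid W=w)/\hat\Phi_t\}=\delta(w)D_t+R_w,\qquad E\|R_w\|_H^2\le C\{\varrho^2+\zeta^2\delta(w)^2\}.
\end{equation}

\textbf{Step 2. Control $\hat\Lambda_t$.} By \eqref{eq:phi}, Lemma~\ref{lem:cal} and $\nabla1=0$,
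\[
E\|\hat D_t-D_t\|_H^2\le C(\zeta+\varrho^2/\zeta)\le C\zeta .
\]
The map $D\mapsto D/\max(\|D\|_H^2,\iota^2)$ is $\iota^{-2}$-Lipschitz. By Lemma~\ref{lem:nondeg}, it sends $D_t$ to $\Lambda_t=D_t/\|D_t\|_H^2$. Hence $E\|\hat\Lambda_t-\Lambda_t\|_H^2\le C\zeta$.

\textbf{Step 3. Combine the bounds.} Since $\langle D_t,\Lambda_t\rangle_H=1$, \eqref{eq:pseudo} and \eqref{eq:mean} give
\[
\beta(w)=\delta(w)\operatorname{Re}\langle D_t,\hat\Lambda_t-\Lambda_t\rangle_H+\operatorname{Re}\langle R_w,\hat\Lambda_t\rangle_H .
\]
Thus $E\{\beta(w)^2\mid\bar f\}\le C\{\zeta\delta(w)^2+\varrho^2\}$. Taking expectations and using \eqref{eq:center} proves the lemma.
\end{proof}

\begin{lemma}[Piecewise polynomial regression]\label{lem:poly}
Let $P$ and $f$ satisfy Assumption~\ref{a2}, let $|\widetilde Y|\le C_0$, and put $\beta=E(\widetilde Y\mid W=\cdot)-f$. Let $\hat f_{\cA}$ be the piecewise polynomial fit from $m_0\asymp m$ independent observations. For $w$ in a grid cube $B$,
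\[
E\min\big[\{\hat f_{\cA}(w)-f(w)\}^2,4L^2\big]\le C\Big\{m^{-2s/(2s+q)}+\frac1{|B|}\int_B\beta^2\Big\}.
\]
\end{lemma}

\begin{proof}
Let $B$ have side $b$ and center $w_B$. Let $x(w)$ be the vector of monomials of degree less than $s$ in $(w-w_B)/b$. Let $f_B$ be the Taylor polynomial of $f$ at $w_B$, so that $|f-f_B|\le Cb^s$ on $B$. Put
\[
\Gamma=\frac1{m_0b^q}\sum_{W_j\in B}x(W_j)x(W_j)^\top,\qquad\Xi=\frac1{m_0b^q}\sum_{W_j\in B}x(W_j)\{\widetilde Y_j-f_B(W_j)\}.
\]
Then $E\Gamma\succeq cI$ and $\|E\Xi\|\le C(b^s+b^{-q}\int_B|\beta|)$. All entries of $\Gamma$ and $\Xi$ have variance at most $C/(mb^q)$. By Chebyshev's inequality, $\Gamma\succeq cI/2$ except with probability $C/(mb^q)$. When this holds, $\hat f_{\cA}(w)=f_B(w)+x(w)^\top\Gamma^{-1}\Xi$ is within $C(b^s+\|\Xi\|)$ of $f(w)$. Finally, $b^{2s}\asymp1/(mb^q)\asymp m^{-2s/(2s+q)}$.
\end{proof}

\begin{lemma}[A pilot without overlap]\label{lem:pilot}
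Let Assumption~\ref{a2} hold, let $m\ge n$, and let $Q$ be arbitrary. For some $a\in(0,1/4]$ depending only on $(q,\alpha,L)$, there is a pilot, computed from half of each sample, that is accurate with probability at least $1-C/n$.
\end{lemma}

\begin{proof}
We may assume that $\alpha\le1$. Cut $[0,1]^q$ into congruent cubes of side $1/\lfloor n^{1/(4q)}\rfloor$, and let $w_B$ be the center of the cube $B$. There are at most $n^{1/4}$ cubes. Put $\tau=n^{-\alpha/(8q)}\ge n^{-1/8}$. The functions $f,g,v$ vary by at most $C\tau$ over two adjacent cubes.

Condition on the labeled predictors. Let $B_0$ be a cube that contains the most of them, and hence at least $cn^{3/4}$. Set $g_0=g(w_{B_0})$ and $v_0=v(w_{B_0})$. By the bounded differences inequality, an average of $k$ independent elements of the unit ball of $H$ is within $k^{-1/2}+x$ of its mean, except with probability $e^{-kx^2/2}$. Each probabilistic statement below fails with probability at most $C/n$.

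\textbf{Step 1. Estimate $\phi_t$ from the labels in $B_0$.} All averages in this step are over labeled observations in $B_0$. Their mean outcome $\bar Y$ satisfies $|\bar Y-f(w_{B_0})|\le C\tau$, by the sub-Gaussian tail bound.

Since $\pi(z)\ge e^{-C(1+z^2)}$, there is $c_1=c_1(L)>0$ such that, with $T_1=c_1\sqrt{\log n}$, the density of each $Y_j$ is at least $cn^{-1/8}$ on $[-T_1-1,T_1+1]$. Cut $\mathbb R$ into intervals of length $n^{-1/8}$. By the Chernoff bound, every interval that meets $[-T_1,T_1]$ contains at least $cn^{1/2}$ of the $Y_j$. Let $\tilde\mu(y)\in H$ be the average of $u\mapsto e^{\ii uS_j}$ over those $j$ with $Y_j$ in the interval of $y$. Given the $Y_j$, each term has mean within $C\tau$ of $\mu(y)$. A union bound over the intervals gives
\[
\sup_{|y|\le T_1}\|\tilde\mu(y)-\mu(y)\|_H\le C\tau .
\]
The fraction of $j$ with $|\varepsilon_j|>T_1/2$ is at most $Ln^{-c_1^2/(4L)}+\tau$, by Hoeffding's inequality. A union bound over a grid of mesh $1/n$, together with the Lipschitz property of $\mu$, gives
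\[
\sup_{|t|\le L+1}\big\|\avg_j\mu(t+\varepsilon_j)-\phi_t\big\|_H\le C\tau .
\]
Define $\tilde\phi_t=\avg_j\tilde\mu(t+Y_j-\bar Y)$ and $2a=\min\{\alpha/(8q),\,c_1^2/(4L)\}$. Since $|Y_j-\bar Y-\varepsilon_j|\le C\tau$, the last three bounds give
\[
\sup_{|t|\le L+1}\|\tilde\phi_t-\phi_t\|_H\le Cn^{-2a}.
\]

\textbf{Step 2. Establish a local inverse.} For $\vartheta=(t,x,y)$ in $\Theta=[-L-1,L+1]\times[-2L,2L]^2$, let $\Psi(\vartheta)\in H$ be the function $\phi_t(u)e^{\ii ux-u^2y/2}$. Its derivative in a direction $d\in\mathbb R^3$ is $\Psi(\vartheta)F$, where
\[
F(u)=d_1\psi_t(u)+\ii d_2u-d_3u^2/2 .
\]
We have $\nabla F=d_1D_t$. Since $F(0)=0$, a change of variables gives $\|\nabla F\|_H\le C\|F\|_H$. Lemma~\ref{lem:nondeg} then gives $|d_1|\le C\|F\|_H$. The functions $\ii u$ and $u^2$ are linearly independent, so $\|d\|\le C\|F\|_H$. Also $|\Psi|\ge c$, and $\Psi$ has bounded second derivatives in $\vartheta$. By Taylor's formula there are $c_2,c_3>0$ such that
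\begin{equation}\label{eq:inverse}
\|\Psi(\vartheta)-\Psi(\vartheta')\|_H\ge c_2\|\vartheta-\vartheta'\|\qquad\text{for }\vartheta,\vartheta'\in\Theta\text{ with }\|\vartheta-\vartheta'\|\le c_3 .
\end{equation}

\textbf{Step 3. Continue from cube to cube.} Define $\tilde\Psi$ like $\Psi$, with $\tilde\phi_t$ in place of $\phi_t$. Put $\vartheta_B=(f(w_B),\,g(w_B)-g_0,\,v(w_B)-v_0)$. Let $\hat F_B$ be the average of $u\mapsto e^{\ii uS_j}$ over the unlabeled observations in $B$. Every cube contains at least $cn^{3/4}$ of these, and given $W_j$ each term has mean within $C\tau$ of $\Psi(\vartheta_B)$. Therefore
\begin{equation}\label{eq:unif}
\sup_\Theta\|\tilde\Psi-\Psi\|_H+\max_B\|\hat F_B-\Psi(\vartheta_B)\|_H\le Cn^{-2a}.
\end{equation}

Take a spanning tree of adjacent cubes rooted at $B_0$, and a grid of mesh $1/n$ in $\Theta$. Set $\tilde\vartheta_{B_0}=(\bar Y,0,0)$. For a cube $B$ with parent $B'$, let $\tilde\vartheta_B$ minimize $\|\hat F_B-\tilde\Psi(\vartheta)\|_H$ over the grid points within $c_3/2$ of $\tilde\vartheta_{B'}$. If there are none, set $\tilde\vartheta_B=0$.

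Suppose that $\|\tilde\vartheta_{B'}-\vartheta_{B'}\|\le c_3/4$, as holds at the root. Since $\|\vartheta_B-\vartheta_{B'}\|\le C\tau$, the search set contains the grid point nearest to $\vartheta_B$ and lies within $c_3$ of $\vartheta_B$. By \eqref{eq:unif}, $\|\Psi(\tilde\vartheta_B)-\Psi(\vartheta_B)\|_H\le Cn^{-2a}$. By \eqref{eq:inverse},
\[
\|\tilde\vartheta_B-\vartheta_B\|\le Cn^{-2a}\le c_3/4 .
\]
This bound does not involve the error at $B'$, so by induction it holds on every cube with the same constant. Let $(\tilde f,\tilde g,\tilde v)$ equal $\tilde\vartheta_B$ on $B$. Its errors are at most $Cn^{-2a}\le n^{-a}$.
\end{proof}

\section{Proofs of the main theorems}\label{sec:proofs}

The lower bounds use a standard construction \citep[Chapter 2]{tsybakov}. Given $K\ge1$, take a grid of $b^{-q}\ge32$ cubes of side $b\asymp K^{-1/(2s+q)}$. Place a rescaled smooth bump of height $c_4b^s$ inside each cube. For $\sigma\in\{0,1\}^{b^{-q}}$, let $f_\sigma$ be the sum of the bumps selected by $\sigma$. For small $c_4$ we have $f_\sigma\in\cC^s(L)$ and, because $\alpha\le s$, also $Lf_\sigma\in\cC^\alpha(L)$. The Varshamov--Gilbert bound gives at least $2^{b^{-q}/8}$ of these functions whose squared $L^2(P)$ distances are at least $c\,c_4^2b^{2s}$.

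Suppose that the Kullback--Leibler divergences between the corresponding laws of the data satisfy
\begin{equation}\label{eq:kl}
\mathrm{KL}(\sigma,\sigma')\le CK\|f_\sigma-f_{\sigma'}\|_\infty^2 .
\end{equation}
The right side is at most $Cc_4^2b^{-q}$. For small $c_4$, Fano's inequality shows that every test between these functions has average error at least $1/2$. The minimax risk is then at least $cK^{-2s/(2s+q)}$. To verify \eqref{eq:kl} we use
\begin{equation}\label{eq:shift}
\mathrm{KL}\{\pi,\pi(\cdot-x)\}\le Cx^2\qquad\text{for }|x|\le1,
\end{equation}
which follows from $\int\pi'=0$ and $|(\log\pi)''(z)|\le C(1+z^2)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Part (i).} By Lemma~\ref{lem:pilot}, the event that the pilot is not accurate contributes at most $C/n$ to the risk. Condition on an accurate pilot, and put $\mathcal R_k=\sup_wE\{f^{(k)}(w)-f(w)\}^2$. The clipping interval in Step 4 contains $f(w)$ and has length $2\zeta\le2L$. Given the earlier rounds and the labeled batches, the pairs $(W,\widetilde Y)$ of round $k$ are independent and identically distributed. Lemma~\ref{lem:poly}, followed by Fubini's theorem and Lemma~\ref{lem:bias}, gives
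\[
\mathcal R_k\le C\big\{m^{-2s/(2s+q)}+n^{-1}+\zeta\mathcal R_{k-1}\big\}.
\]
Since $\mathcal R_0\le1$ and $\zeta^r\le1/n$, iterating $r$ times proves the bound. The final clipping does not increase the error.

\textbf{Part (ii).} Take $\varepsilon\sim\mathcal N(0,1)$, $\eta=0$, $g=0$, $v\equiv1$ and $h(y)=\max(y,0)$. First let $f=f_\sigma$. The law of $S$ given $(W,Y)$ does not depend on $\sigma$. Even if all outcomes are revealed, \eqref{eq:kl} holds with $K=n+m\le2m$. This gives the term $m^{-2s/(2s+q)}$.

Next put $x=n^{-1/2}/20$. Compare $f\equiv0$ and the link $h$ with $f\equiv x$ and the link $h_x(y)=\max(y-x,0)$. Both models lie in $\mathcal M(\nu_0)$, since $\nu(h_x)\ge\nu(h)-x\ge1/4$. In both, $S=\max(\varepsilon,0)+Z$, so the unlabeled laws coincide. A labeled observation contributes a divergence of $x^2/2$ through $Y$, and at most $x^2/2$ through $S$ given $Y$. The total is at most $1/400$. Le Cam's two-point bound gives a risk of at least $c/n$. The larger of the two lower bounds is at least half of their sum.
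\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nogain}]
\textbf{Part (i).} Take $f=f_\sigma$ and $g=-\gamma f_\sigma$. Then $S=\gamma\varepsilon+Z+\eta$, so the unlabeled law does not depend on $\sigma$. A labeled observation is a fixed function of $(W,\,f_\sigma(W)+\varepsilon,\,Z-\gamma f_\sigma(W),\,\eta)$. By \eqref{eq:shift} and data processing, \eqref{eq:kl} holds with $K=n$.

If $Q$ gives no mass to a ball, compare $f=0$ with a fixed smooth bump supported in that ball, again with $g=-\gamma f$. Both samples have the same law under the two models, and the two regression functions are a fixed distance apart.

\textbf{Part (ii).} Take $f=f_\sigma$ and $f^\dagger=f_{1-\sigma}$. At each $w$, the unordered pair $\{f_\sigma(w),f_{1-\sigma}(w)\}$ does not depend on $\sigma$. Hence neither does the conditional law, given $W$, of
\[
S=h\{f_\sigma(W)+\varepsilon\}+h\{f_{1-\sigma}(W)+\varepsilon^\dagger\}+\eta .
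\]
A labeled observation is a fixed function of $(W,\,f_\sigma(W)+\varepsilon,\,f_{1-\sigma}(W)+\varepsilon^\dagger,\,\eta)$. Again \eqref{eq:kl} holds with $K=n$.

\textbf{Part (iii).} Cut $[0,1]^q$ into cubes so small that, with probability at least $3/4$, the $n+m$ predictors fall in distinct cubes. Draw an independent copy $\varepsilon_B^\dagger$ of $\varepsilon$ for each such cube $B$. Take $f=f_\sigma$ and the random direct effect
\[
g(w)=h\{f_{1-\sigma}(w)+\varepsilon_B^\dagger\},\qquad w\in B .
\]
Every realization satisfies $|g|\le L$. Given predictors in distinct cubes, the law of the data, averaged over $g$, is the law in part (ii). For each $\sigma$, the two laws therefore differ by at most $1/4$ in total variation. Every test still has average error at least $1/4$. The Bayes risk, and hence the minimax risk, is at least $c\,n^{-2s/(2s+q)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
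Lemmas~\ref{lem:nondeg}--\ref{lem:bias} do not use Assumption~\ref{a2} or any structure of the predictor space. An inaccurate pilot contributes at most $4L^3/n$ to the risk. Condition on an accurate pilot and put $\mathcal R_k=E\|f^{(k)}-f\|_P^2$. Integrate the bound of Lemma~\ref{lem:bias} with respect to $P$, and use $\|e\|_Q^2\le L\|e\|_P^2$. Clipping does not increase the error, so the assumption on $\cA$ gives
\[
\mathcal R_k\le\epsilon_m^2+C(n^{-1}+\zeta\mathcal R_{k-1}).
\]
Iterating $r$ times and using $\mathcal R_0\le1$ and $\zeta^r\le1/n$ completes the proof.
\end{proof}

\end{document}
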